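# A Degree-Rank Law for Spectrally Truncated Higher-Order Hypergraph Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-Order Hypergraph Learning (HOHL) regularizes with a sum of powers of graph Laplacians, and is often restricted to the first $T$ of its $n$ eigenvectors. We determine the large-data behavior of this truncated method with finitely many pointwise labels. If the sampling density has no plateau, then for every sequence $T\to\infty$ the answer depends on a ranking of the vertices by degree. A label at one of the $T$ vertices of lowest degree acquires an explicit artificial noise, and every other label is enforced exactly. Thus any $T=o(n)$ gives a consistent method, also on graphs where the full problem collapses to a constant. On those graphs, $T\sim\theta n$ erases exactly the labels below the $\theta$-quantile of the density. For uniform data and a smooth kernel the limit is random: labels are erased independently with probability $\theta$. For uniform data and the indicator kernel we locate a new threshold beyond which all labels are lost. We also give a uniform expansion of the truncated prior covariance.

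**Keywords:** hypergraph learning, semi-supervised learning, spectral truncation, asymptotic consistency, graph Laplacians.

## 1 Introduction

Graph-based semi-supervised learning extends a few labels to a large point cloud by minimizing a smoothness energy. Its best-known failure is the formation of spikes: the minimizer is nearly constant and jumps at the labeled vertices [17]. Higher-order energies do not remove this failure on their own. For the $p$-th power of the Laplacian of a graph with $n$ vertices and length-scale $\varepsilon$, a spike costs about $1/(n\varepsilon^{2p})$. The labels are therefore forgotten when $n\varepsilon^{2p}\to\infty$ [6, 25].

Weihs, Bertozzi and Thorpe introduced HOHL in [23]. In [24] they studied its restriction to the first $T$ eigenvectors. They proved consistency for every $T\to\infty$ when the fidelity term is continuous in the $\mathrm{TL}^2$ topology, so that the truncated and full problems have the same limit. Pointwise labels are not continuous in that topology. Moreover, the length-scales allowed in [24] all satisfy $n\varepsilon^{2p}\to\infty$, where the full semi-supervised problem collapses.

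This leaves open whether truncated HOHL learns from finitely many labels, and how many eigenvectors it may use. Spectral convergence cannot settle the question. In dimension $d$, at most of order $\varepsilon^{-d}$ eigenpairs resemble continuum eigenpairs, and these are a vanishing fraction of the spectrum.

We describe the effect of the whole spectrum. Our main result says that *the first $T$ eigenvectors can form cheap spikes at the $T$ vertices of lowest degree, and not at the others*, apart from a vanishing fraction of the vertices. Truncation therefore changes the continuum limit, and it restores well-posedness.

### 1.1 Contributions

1. **Degree-rank law.** For every $T\to\infty$ we identify the continuum problem that truncated HOHL solves (Theorem 3.1). This holds for all densities without a plateau, and for the remaining densities under an explicit condition.
2. **The admissible number of eigenvectors.** In that setting every $T=o(n)$ is consistent. When $T\sim\theta n$ and $n\varepsilon^{2p}\to\infty$, a fraction $\theta$ of the labels is lost on average, and we say which (Corollary 3.2).
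3. **The truncated prior.** Away from one level set of the density, its covariance is the continuum Green's function plus an explicit diagonal term, up to a uniformly vanishing error. This covers adaptively chosen labels (Theorem 3.3).
4. **A second threshold.** For uniform data and the indicator kernel, the explicit condition in Theorem 3.1 is sharp, up to a logarithm in one range of $T$ (Theorem 3.4).

### 1.2 Related works

Learning in the span of leading eigenvectors goes back to Belkin and Niyogi [3] and is standard in Bayesian graph methods [4]. It is noted in [20] that a fixed number of eigenvectors prevents spikes. Growing truncations are analyzed in [8] for observations that are local averages, and in [11] for fully supervised regression. See also [19] for graph Matérn priors and [21] for spectral cutoffs in graph networks. These analyses of truncation use the low-frequency part of the spectrum. The theorem in [24] allows all $T$ but excludes pointwise labels. We know of no earlier result that treats pointwise labels for truncations throughout the spectrum.

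Without truncation, [25] and [23] prove well-posedness and ill-posedness in two regimes separated by a gap. For a single integer power, the case $T=n$ of Theorem 3.1 also covers that gap.

Von Luxburg, Belkin and Bousquet [14] showed that at fixed bandwidth the essential spectrum of the limiting unnormalized Laplacian is the range of the degree function. They observed spike-like eigenvectors there. A correspondence between degrees and eigenvalues is also studied in [12]. Inverse degrees are known to dominate resistance distances on large graphs [15]. Our results determine what these phenomena do to a truncated learning problem.

Several tools come from elsewhere. Comparing powers of Laplacians with powers of degrees is taken from [9, 24]. The heat and entropy estimates are Nash's [18]. For one Laplacian, Lemma 4.4 is a form of known spectral convergence [7, 10]. Lemma 4.6 is a variant of the Davis–Kahan theorem [5]. Its logarithm is familiar from matrices with displacement structure [2] and from Anderson's orthogonality catastrophe [1, 13]. We prove the versions that we use.

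## 2 Background

### 2.1 Kernel interpolation with noise

Let $\mathcal H=\mathbb R1\oplus\mathcal H_0$, where $\mathcal H_0$ is a Hilbert space of functions with reproducing kernel $G$. Let $|v|_{\mathcal H}$ be the norm of the component of $v$ in $\mathcal H_0$. Given distinct points $z_1,\dots,z_N$, labels $y\in\mathbb R^N$ and noise levels $\nu\in[0,\infty)^N$, consider

$$\min_{v\in\mathcal H}\ |v|_{\mathcal H}^2+\sum_{j=1}^N\frac{|v(z_j)-y_j|^2}{\nu_j}.\tag{2.1}$$

A term with $\nu_j=0$ stands for the constraint $v(z_j)=y_j$. If $M=(G(z_i,z_j))_{ij}+\operatorname{diag}(\nu)$ is positive definite, the representer theorem [22] gives the unique minimizer

$$v=a_0+\sum_{j=1}^Na_jG(\cdot,z_j),\qquad Ma+a_0\mathbf 1=y,\qquad \mathbf 1^\top a=0.\tag{2.2}$$

### 2.2 Singular values

For a matrix $K$ with singular values $\sigma_1(K)\ge\sigma_2(K)\ge\cdots$ and for $g>0$, set

$$\mathcal N_K(g)=\sum_i\log\big(1+\sigma_i(K)^2/g^2\big).$$

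Then $\mathcal N_K(g)\le\|K\|_{\mathrm{HS}}^2/g^2$, and $\mathcal N_K(\alpha g)\le\alpha^{-2}\mathcal N_K(g)$ for $\alpha\le1$. At most $2\mathcal N_K(g)$ singular values exceed $g$. So if two symmetric matrices $H,H'$ differ by $\pm K$, the min–max principle gives

$$\#\{\text{eigenvalues of }H\text{ that are}\le t\}\le\#\{\text{eigenvalues of }H'\text{ that are}\le t+g\}+2\mathcal N_K(g).\tag{2.3}$$

The same holds with strict inequalities inside both braces.

## 3 Main results

### 3.1 Truncated HOHL

Let $\Omega_n=\{x_1,\dots,x_n\}\subset\Omega$ have empirical measure $\mu_n$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu_n)$, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the norms of $L^1(\mu_n)$, $L^\infty(\mu_n)$. Continuous functions are identified with their restrictions to $\Omega_n$.

Fix weights $\lambda_1,\dots,\lambda_q>0$ and integers $1\le p_1\le\dots\le p_q$. The length-scales $\varepsilon_1\ge\dots\ge\varepsilon_q$ depend on $n$. We abbreviate

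$$p=p_q,\qquad\varepsilon=\varepsilon_q,\qquad\Lambda=\varepsilon^{-2p},\qquad\kappa=n\varepsilon^d.$$

For a kernel $\eta$, put $\eta_\varepsilon(z)=\varepsilon^{-d}\eta(|z|/\varepsilon)$ and $\sigma_\eta=\frac1d\int_{\mathbb R^d}\eta(|z|)|z|^2dz$. Define

$$A_ku(x)=\frac2{\sigma_\eta\varepsilon_k^2}\int\eta_{\varepsilon_k}(x-y)u(y)\,d\mu_n(y),\qquad D_k=A_k1,\qquad\Delta_k=D_k-A_k,$$

where the function $D_k$ acts by multiplication. The geometric HOHL operator of [23, 24], which is the multiscale operator of [16], and its *degree* are

$$\mathcal L_n=\sum_{k=1}^q\lambda_k\Delta_k^{p_k},\qquad V(x)=\sum_{k=1}^q\lambda_kD_k(x)^{p_k}.$$

The *rank* of a vertex is $r(x)=\#\{y\in\Omega_n:V(y)\le V(x)\}$. For $q=1$ this is its rank by ordinary weighted degree.

**The discrete problem.** Let $(\beta_{n,i},\psi_{n,i})_{i\le n}$ be orthonormal eigenpairs of $\mathcal L_n$ in nondecreasing order. They are chosen measurably from the set $\Omega_n$, without reference to its enumeration. For $T=T_n\le n$, let $P$ be the orthogonal projection onto $\operatorname{span}\{\psi_{n,1},\dots,\psi_{n,T}\}$. Given labeled vertices $z_1,\dots,z_N$, let

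$$u_n=\operatorname{argmin}\big\{\langle u,\mathcal L_nu\rangle:\ Pu=u,\ u(z_j)=y_j\text{ for }j\le N\big\}.\tag{3.1}$$

On a connected graph this is (2.1) with $\nu=0$ and kernel

$$G_{n,T}(x,y)=\sum_{i=2}^T\frac{\psi_{n,i}(x)\psi_{n,i}(y)}{\beta_{n,i}}.$$

This kernel is also the covariance of the truncated Gaussian prior.

**The continuum problem.** Let $\mu$ be the sampling measure and $\rho$ its density. Put $\Delta_\rho=-\rho^{-1}\operatorname{div}(\rho^2\nabla\,\cdot)$ and $\mathcal L=\sum_k\lambda_k\Delta_\rho^{p_k}$. Let $\psi_1=1,\psi_2,\dots$ be an $L^2(\mu)$-orthonormal eigenbasis of $\Delta_\rho$, and write $\mathcal L\psi_i=\gamma_i\psi_i$.

Under the assumptions below, the form domain of $\mathcal L$ is the Sobolev space $H^p(\Omega)$, which embeds in a Hölder space. Hence $G(x,y)=\sum_{i\ge2}\psi_i(x)\psi_i(y)/\gamma_i$ is continuous, and the $\psi_i$ span a dense subspace of $C(\Omega)$. We let

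$$U^\nu=\operatorname*{argmin}_{v\in H^p(\Omega)}\ \langle v,\mathcal Lv\rangle_{L^2(\mu)}+\sum_{j=1}^N\frac{|v(z_j)-y_j|^2}{\nu_j}.$$

For a nonempty $I\subset\{1,\dots,N\}$, let $U_I$ minimize $\langle v,\mathcal Lv\rangle_{L^2(\mu)}$ subject to $v(z_j)=y_j$ for $j\in I$ only.

### 3.2 Assumptions

The following hold throughout.

- **S.1** $\Omega=\mathbb R^d/\mathbb Z^d$ with $d\ge2$, and $p>d/2$.
- **M.1** $\mu$ is a probability measure with a positive density $\rho\in C^\infty(\Omega)$.
- **D.1** The $x_i$ are independent with law $\mu$. The number $N\ge1$ and the values $y_1,\dots,y_N$ are fixed.
- **W.1** $\eta:[0,\infty)\to[0,\infty)$ is non-increasing, $\eta(1/2)>0$, and $\eta=0$ on $(1,\infty)$.
- **L.1** $T\to\infty$, $\varepsilon_1\to0$ and $n\varepsilon^d/\log n\to\infty$. If $q\ge2$, then also $n\varepsilon^{d+2p-2}/\log n\to\infty$.

For $q=1$, assumption L.1 allows every length-scale above the connectivity scale. For $q\ge2$, its lower bound is weaker than the one in [24], which has exponent $d+4p$.

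We say that $\rho$ *has no plateau* if $\mu(\rho=t)=0$ for all $t$. Every nonconstant real-analytic density has this property.

We say that $\eta$ *has order* $s>0$ if, for some $j\ge1$, the $j$-th finite difference of $z\mapsto\eta(|z|)$ with step $h$ has $L^2(\mathbb R^d)$-norm $O(|h|^s)$. Every kernel satisfying W.1 has order $1/2$, since it is bounded and of bounded variation. If $z\mapsto\eta(|z|)$ is smooth, then $\eta$ has every order. We set

$$T_s=\varepsilon^{-d}\kappa^{d/(d+2s)}.$$

### 3.3 Main results

#### 3.3.1 The degree-rank law

**Theorem 3.1 (Degree-rank law).** *Let the labeled vertices be $z_j=x_j$. Assume that either*

*(a) $\rho$ has no plateau, or*

*(b) $\eta$ has order $s$ and $\varepsilon^{2p}\min\{T,T_s\}\to0$.*

*Then (3.1) has a unique solution with probability tending to one, and $\|u_n-U^\nu\|\to0$ in probability, where*

$$\nu_j=\begin{cases}n/V(x_j)&\text{if }r(x_j)\le T,\\0&\text{if }r(x_j)>T.\end{cases}$$

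The noise level $n/V(x_j)$ is of order $n\varepsilon^{2p}$. Condition (b) holds for every density and every $T$ when the kernel is smooth and $\varepsilon\le n^{-c}$ for some $c>0$.

**Corollary 3.2 (Which labels survive).** *In the setting of Theorem 3.1, let $T/n\to\theta\in[0,1]$ and $I_n=\{j\le N:r(x_j)>T\}$.*

1. *If $\theta=0$ or $n\varepsilon^{2p}\to0$, then $\|u_n-U_{\{1,\dots,N\}}\|\to0$ in probability.*
2. *If $n\varepsilon^{2p}\to\infty$, then $\|u_n-U_{I_n}\|\to0$ in probability, where $U_\emptyset$ denotes the mean of $u_n$.*
3. *If $\rho$ has no plateau, then almost surely, for large $n$,*
$$I_n=\big\{j:\mu(\{x:\rho(x)\le\rho(x_j)\})>\theta\big\}.$$
4. *If $\rho\equiv1$, then $(x_1,\dots,x_N,I_n)$ converges in law to $(x_1,\dots,x_N,I)$. The set $I$ is independent of the points and contains each index independently with probability $1-\theta$.*

So in this setting, when $n\varepsilon^{2p}\to\infty$, all labels are retained with probability tending to one if and only if $T=o(n)$. Convergence in $\|\cdot\|$ to a fixed continuous function implies convergence in $\mathrm{TL}^2$.

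#### 3.3.2 The truncated covariance

The next result needs neither (a) nor (b). Take $\alpha_n\to0$ with $\alpha_n/\varepsilon^{p-d/2}\to\infty$, and set

$$\Omega_n^*=\{x\in\Omega_n:|V(x)-\beta_{n,T}|\ge\alpha_n\Lambda\},\qquad\nu^*(x)=\frac n{V(x)}\mathbf 1\{V(x)<\beta_{n,T}\}.$$

By (4.2) below, the oscillation of $\rho$ on $\Omega_n\setminus\Omega_n^*$ tends to zero.

**Theorem 3.3 (Uniform expansion).** *Almost surely,*

$$\max_{x,y\in\Omega_n^*}\big|G_{n,T}(x,y)-G(x,y)-\nu^*(x)\mathbf 1\{x=y\}\big|\to0.$$

*Moreover, let $z_1,\dots,z_N\in\Omega_n^*$ depend on $n$ and on the data in any way, with mutual distances bounded below. Then (3.1) has a unique solution for large $n$. With $\nu_j=\nu^*(z_j)$, the difference $u_n-U^\nu$ tends to zero uniformly on $\Omega_n^*\setminus\{z_1,\dots,z_N\}$.*

#### 3.3.3 Uniform data and the indicator kernel

For the indicator kernel we take $s=1/2$, so that $T_{1/2}=(n/\varepsilon)^{d/(d+1)}$.

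**Theorem 3.4 (Collapse).** *Let $q=1$, $\rho\equiv1$, $\eta=\mathbf 1_{[0,1]}$ and $z_j=x_j$. Suppose that*

$$\varepsilon^{2p}\min\Big\{T,\frac{T_{1/2}}{\log(en/T)}\Big\}\to\infty.$$

*Then (3.1) has a unique solution with probability tending to one. Both $\langle u_n,\mathcal L_nu_n\rangle$ and $\|u_n-\langle u_n,1\rangle\|$ tend to zero in probability.*

This threshold matches condition (b) when $T\asymp n$ or $T\le T_{1/2}/\log n$, and matches it up to the logarithm otherwise. For $T\asymp n$ the critical length-scale is $n^{-d/(2p(d+1)-d)}$.

For example, let $q=1$, $d=p=2$, $T\approx n^a$ and $\varepsilon=n^{-b}$, with $0<a<1$ and $0<b<1/2$.

| Problem | Consistent | Collapses |
|---|---|---|
| No truncation | $b>1/4$ | $b<1/4$ |
| Truncated; no plateau or smooth kernel | always | never |
| Truncated; uniform data, indicator kernel | $a<4b$ or $b>1/5$ | $a>4b$ and $b<1/5$ |

## 4 Proofs

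The constants $c,C>0$ do not depend on $n$ and may change between lines. We take $n$ large, and use $O_P,o_P$ in their usual sense. Put $\omega=(\log n/\kappa)^{1/2}$, so that $\omega\to0$. Note that $\varepsilon^{-d}=o(\min\{\Lambda,n\})$.

Partition $\Omega$ into cubes $Q$ of side $\ell=1/\lceil4\sqrt d/\varepsilon\rceil$. Points in equal or face-adjacent cubes are within distance $\varepsilon/2$. With $c_\eta=2\sigma_\eta^{-1}\int\eta(|z|)dz$, let $\mathcal A_n$ be the event that

$$\Big|\frac{\mu_n(Q)}{\mu(Q)}-1\Big|\le C\omega,\qquad|\varepsilon_k^2D_k(x)-c_\eta\rho(x)|\le C(\omega+\varepsilon_1)\tag{4.1}$$

for all $Q$, $k$ and $x\in\Omega_n$. By Bernstein's inequality and the Borel–Cantelli lemma, $\mathcal A_n$ holds for all large $n$ almost surely. We work on $\mathcal A_n$, except where we compute moments.

On this event, $A_k$, $D_k$ and $\Delta_k$ have norm at most $C\varepsilon_k^{-2}$ on $L^1(\mu_n)$, $L^2(\mu_n)$ and $L^\infty(\mu_n)$. Since $\varepsilon_k^{-2p_k}\le\Lambda$, we get

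$$0\le\mathcal L_n\le C\Lambda,\qquad c\Lambda\le V\le C\Lambda,\qquad V(x)/\Lambda=\Theta_n(\rho(x))+o(1)\ \text{ uniformly in }x.\tag{4.2}$$

Here $\Theta_n(t)=\Lambda^{-1}\sum_k\lambda_k(c_\eta t/\varepsilon_k^2)^{p_k}$, and $c\le\Theta_n'\le C$ on the range of $\rho$.

### 4.1 Spikes and their smooth parts

Let $\delta_x=n\mathbf 1_{\{x\}}$, so that $\langle\delta_x,u\rangle=u(x)$. The vectors $\delta_x/\sqrt n$ form an orthonormal basis. Define

$$K=\mathcal L_n-V,\qquad m_x=-K\delta_x/V(x).$$

Directly from these definitions,

$$\delta_x=m_x+\frac{\mathcal L_n\delta_x}{V(x)},\qquad\langle m_x,\psi_{n,i}\rangle=\Big(1-\frac{\beta_{n,i}}{V(x)}\Big)\psi_{n,i}(x).\tag{4.3}$$

This section shows that $m_x$ behaves like a continuum point mass.

**Lemma 4.1.** *The function $m_x$ is supported within distance $p\varepsilon_1$ of $x$. It satisfies $\langle m_x,1\rangle=1$, $\|m_x\|_1\le C$ and $\|m_x\|_\infty\le C\varepsilon^{-d}$. Consequently $\|m_x\|^2\le C\varepsilon^{-d}$ and $\|K\|_{\mathrm{HS}}^2\le C\Lambda^2\varepsilon^{-d}$.*

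*Proof.* The mass equals one by (4.3) and $\mathcal L_n1=0$. Telescoping gives

$$K=-\sum_{k=1}^q\lambda_k\sum_{j=0}^{p_k-1}\Delta_k^jA_kD_k^{p_k-1-j}.\tag{4.4}$$

The function $A_k\delta_x$ has $L^1$-norm at most $C\varepsilon_k^{-2}$ and supremum at most $C\varepsilon_k^{-2-d}$. It is supported within $\varepsilon_k$ of $x$, and each factor $\Delta_k$ enlarges the support by at most $\varepsilon_k$. The bounds on $m_x$ follow from the operator bounds above. Finally, $\|K\|_{\mathrm{HS}}^2=n^{-1}\sum_xV(x)^2\|m_x\|^2$. ∎

Write $\mathcal E(u)=\langle u,\Delta_qu\rangle$. We call a sequence $v_n$ *bounded in energy* if $\langle v_n,(1+\mathcal L_n)v_n\rangle\le C$. Since $\mathcal L_n\ge\lambda_q\Delta_q^p$, this implies $\mathcal E(v_n)\le C$.

**Lemma 4.2 (Coarse graining).**

1. *$\beta_{n,2}\ge c$.*
2. *$\|u\|^2\le C(\varepsilon^2+R^{-2})\mathcal E(u)+CR^d\|u\|_1^2$ for all $u$ and all $R\ge1$.*
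3. *Let $v_n$ be bounded in energy and let $v\in C(\Omega)$. If $\langle v_n-v,\psi_i\rangle\to0$ for each $i$, then $\|v_n-v\|\to0$.*

*Proof.* Let $\bar u$ equal, on each cube $Q$, the $\mu_n$-average $\bar u_Q$ of $u$ over $Q$. Jensen's inequality, W.1 and (4.1) give

$$\varepsilon^{-2}\|u-\bar u\|^2+\ell^{d-2}\sum_{Q,Q'\text{ adjacent}}|\bar u_Q-\bar u_{Q'}|^2\le C\mathcal E(u).\tag{4.5}$$

Let $\hat u(\xi)$ be the discrete Fourier coefficients of $\bar u$ on the grid of cube centers, with $|\xi|_\infty\le1/(2\ell)$. Then $|\hat u(\xi)|\le C\|u\|_1$, and (4.5) gives $\sum_\xi|\xi|^2|\hat u(\xi)|^2\le C\mathcal E(u)$. In particular $\|u-\hat u(0)\|^2\le C\mathcal E(u)$, which proves 1. Splitting the frequencies at $|\xi|=R$ proves 2.

For 3, density of the $\psi_i$ shows that $\langle v_n-v,f\rangle\to0$ uniformly for $f$ in compact subsets of $C(\Omega)$. For fixed $R$, the trigonometric polynomials $f_n=\sum_{|\xi|\le R}\hat v_n(\xi)e^{2\pi\mathrm i\xi\cdot x}$ lie in such a subset. They satisfy $\|v_n-f_n\|\le C/R+o(1)$. Hence

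$$\|v_n-v\|^2=\langle v_n-v,v_n-f_n\rangle+\langle v_n-v,f_n-v\rangle\le C/R+o(1).$$

Now let $R\to\infty$. ∎

**Lemma 4.3 (Tails and point values).**

1. *$\langle m_x,(b+\mathcal L_n)^{-1}m_x\rangle\le Cb^{d/(2p)-1}$ for all $b\ge1$ and $x\in\Omega_n$. Moreover $\beta_{n,T}\to\infty$.*
2. *Let $v_n$ be bounded in energy and let $v\in C(\Omega)$. If $\|v_n-v\|\to0$, then $\max_x|\langle m_x,v_n\rangle-v(x)|\to0$.*

*Proof.* Let $m$ satisfy $\|m\|_1\le C$ and $\|m\|_\infty\le C\varepsilon^{-d}$. Put $m^t=e^{-t\Delta_q}m$ and $Y(t)=\|m^t\|^2$. The semigroup is Markov and symmetric, so $\|m^t\|_1\le C$ and $Y(t)\le C\varepsilon^{-d}$.

While $Y$ exceeds a large constant, apply Lemma 4.2(2) with $R^d$ a small multiple of $Y$. Then $1\le R\le C/\varepsilon$, and we obtain $Y'=-2\mathcal E(m^t)\le-cY^{1+2/d}$. Therefore

$$\|m^t\|^2\le Ct^{-d/2}\quad(0<t\le1),\qquad\Sigma([0,a])\le Ca^{d/2}\quad(a\ge1),\tag{4.6}$$

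where $\Sigma$ is the spectral measure of $m$ for $\Delta_q$.

*Part 1.* Take $m=m_x$. Inversion reverses the order of positive definite matrices, so

$$\langle m_x,(b+\mathcal L_n)^{-1}m_x\rangle\le\int\frac{d\Sigma(a)}{b+\lambda_qa^p}\le Cb^{d/(2p)-1}.$$

If $\beta_{n,i}\le b\le\frac12\min V$, then $|\psi_{n,i}(x)|\le2|\langle m_x,\psi_{n,i}\rangle|$ by (4.3). Hence $\sum_{\beta_{n,i}\le b}\psi_{n,i}(x)^2\le Cb^{d/(2p)}$. Averaging over $x$ bounds the number of eigenvalues in $[0,b]$ by $Cb^{d/(2p)}$. As $T\to\infty$, this forces $\beta_{n,T}\to\infty$.

*Part 2.* We first show that, for Lipschitz $f$ and $t\le1$,

$$|\langle m^t-m,f\rangle|\le C\operatorname{Lip}(f)\,t^{1/4}.\tag{4.7}$$

Writing $m=(m_++1)-(m_-+1)$ and normalizing, we may assume that $m>0$ and $\langle m,1\rangle=1$. By Jensen's inequality and (4.6), the entropy $H(t)=\langle m^t,\log m^t\rangle$ satisfies $0\le H(t)\le\log\|m^t\|^2\le C\log(2/t)$. The Cauchy–Schwarz inequality and $(a-b)^2\le(a+b)(a-b)(\log a-\log b)$ give

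$$\Big|\frac d{dt}\langle m^t,f\rangle\Big|^2=|\langle m^t,\Delta_qf\rangle|^2\le C\operatorname{Lip}(f)^2\,(-H'(t)).$$

So $\langle m^t,f\rangle$ changes by at most $C\operatorname{Lip}(f)\sqrt{tH(t)}$ between times $t$ and $2t$. Summing over dyadic intervals proves (4.7).

Now take $m=m_x$ and write

$$\langle m,v_n\rangle-v(x)=\langle m-m^t,v_n\rangle+\langle m^t-m,v\rangle+\langle m^t,v_n-v\rangle+\big(\langle m,v\rangle-v(x)\big).$$

For every $b\ge1$, the square of the first term is at most

$$C\int\frac{\min\{1,ta\}^2}{1+a^p}\,d\Sigma(a)\le C\big(t^2b^{2+d/2}+b^{d/2-p}\big).$$

It therefore tends to zero with $t$, uniformly in $n$ and $x$. So does the second term, by (4.7) and uniform approximation of $v$ by Lipschitz functions. For fixed $t$, the last two terms tend to zero uniformly in $x$ as $n\to\infty$, by (4.6) and Lemma 4.1. ∎

**Lemma 4.4 (Approximate eigenvectors).** *Almost surely, for each $i$ there are $f_n$ with $\|f_n-\psi_i\|\to0$ and $\|\mathcal L_nf_n-\gamma_if_n\|\to0$.*

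*Proof.* Write $\psi=\psi_i$. Define $\bar\Delta_k$ like $\Delta_k$, with $\mu$ in place of $\mu_n$. Taylor expansion gives $\|(\bar\Delta_k-\Delta_\rho)f\|_{C^j}\le C_j\varepsilon_k\|f\|_{C^{j+3}}$. Thus $\bar\Delta_k^j\psi\to\Delta_\rho^j\psi$ in $C^\infty$ for every $j$. For each of the deterministic functions $f=\bar\Delta_k^j\psi$ with $j<p_k$, Bernstein's inequality gives, almost surely for large $n$,

$$\|(\Delta_k-\bar\Delta_k)f\|_\infty\le C\omega/\varepsilon.\tag{4.8}$$

*The case $q\ge2$.* Note that $p\ge2$ by S.1. For $j<p_k$ and $0\le a\le C\varepsilon^{-2}$ we have $a^j\le C\varepsilon^{2-p}(1+a^{p_k})^{1/2}$. Telescoping as in (4.4) and using (4.8),

$$|\langle(\Delta_k^{p_k}-\bar\Delta_k^{p_k})\psi,u\rangle|\le\frac{C\omega}\varepsilon\sum_{j<p_k}\|\Delta_k^ju\|\le C\omega\varepsilon^{1-p}\|(1+\mathcal L_n)^{1/2}u\|.$$

By L.1, $\omega\varepsilon^{1-p}\to0$. Hence $\|(1+\mathcal L_n)^{-1/2}(\mathcal L_n-\gamma_i)\psi\|\to0$. Let $f_n$ be the spectral projection of $\psi$ onto $[\gamma_i-\tau_n,\gamma_i+\tau_n]$, where $\tau_n\to0$ slowly enough. These $f_n$ have both required properties.

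*The case $q=1$.* We apply the same projection argument to $\Delta_1$. It suffices to show that

$$|\langle(\Delta_1-\bar\Delta_1)\psi,u\rangle|\le C(\omega+\varepsilon)\big(\|u\|+\mathcal E(u)^{1/2}\big).$$

By (4.5) and (4.8), the contribution of $u-\bar u$ obeys this bound. For $\bar u$, write $\langle\Delta_1\psi,\bar u\rangle=\sum_{Q,Q'}(\bar u_Q-\bar u_{Q'})J_{QQ'}(\mu_n)$, where

$$J_{QQ'}(\mu_n)=\frac1{\sigma_\eta\varepsilon^2}\int_Q\int_{Q'}\eta_\varepsilon(x-y)(\psi(x)-\psi(y))\,d\mu_n(y)\,d\mu_n(x).$$

Apply Bernstein's inequality first to the inner integral at each sample point, and then to the outer integral. Almost surely for large $n$, this gives $|J_{QQ'}(\mu_n)-J_{QQ'}(\mu)|\le C\omega\varepsilon^{d-1}$ for all pairs.

Only cubes within distance $\varepsilon$ contribute, and these are joined by chains of boundedly many adjacent cubes. By Cauchy–Schwarz and (4.5), replacing $\mu_n$ by $\mu$ therefore costs at most $C\omega\mathcal E(u)^{1/2}$. The resulting sum is $\int\bar u\,\bar\Delta_1\psi\,d\mu$. By (4.1), it differs from $\langle\bar\Delta_1\psi,\bar u\rangle$ by at most $C(\omega+\varepsilon)\|u\|$. ∎

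Let $\mathcal L_n^\dagger$ denote the pseudoinverse of $\mathcal L_n$.

**Proposition 4.5 (Convergence of the smooth part).** *Almost surely, uniformly in $x,y\in\Omega_n$,*

$$\|\mathcal L_n^\dagger m_y-G(\cdot,y)\|\to0,\qquad\langle m_x,\mathcal L_n^\dagger m_y\rangle-G(x,y)\to0,\qquad\langle m_x,\mathcal L_n^\dagger(1-P)m_x\rangle\to0.$$

*Proof.* The third quantity is at most $2\langle m_x,(\beta_{n,T}+\mathcal L_n)^{-1}m_x\rangle$. It tends to zero by Lemma 4.3(1).

For the first two, it suffices by compactness to consider a subsequence of vertices $w_n\to w\in\Omega$. The functions $v_n=\mathcal L_n^\dagger m_{w_n}$ have mean zero. They are bounded in energy by Lemmas 4.2(1) and 4.3(1). For $i\ge2$, take $f_n$ from Lemma 4.4. Applying Lemma 4.3(2) to $f_n$ gives

$$\gamma_i\langle v_n,\psi_i\rangle=\langle v_n,\mathcal L_nf_n\rangle+o(1)=\langle m_{w_n}-1,f_n\rangle+o(1)\to\psi_i(w).$$

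Hence $\langle v_n-G(\cdot,w),\psi_i\rangle\to0$ for all $i\ge1$. Lemma 4.2(3) now gives the first claim, and Lemma 4.3(2) gives the second. ∎

### 4.2 The degree-rank law

It remains to understand how $P$ acts on a spike. The Davis–Kahan bound $\|K\|_{\mathrm{HS}}^2/g^2$ is too weak on a plateau, where the relevant gaps $g$ between degrees are small. We use the following refinement.

**Lemma 4.6.** *Let $V$ and $H=V+K$ be symmetric matrices. Let $P$ and $\Pi$ be orthogonal projections that commute with $H$ and $V$ respectively. Suppose that $H\le E$ on the range of $P$, and that $V\ge E+g$ on the range of $\Pi$, with $g>0$. Then $\|\Pi P\|_{\mathrm{HS}}^2\le7\mathcal N_K(g)$.*

*Proof.* For $t>0$, set

$$Y_t=t\,e^{-t(V-E)}\,\Pi(V-H)P\,e^{-t(E-H)}.$$

The exponentials are contractions on the two ranges, so $\sigma_i(Y_t)\le t\sigma_i(K)$. Writing $V-H=(V-E)+(E-H)$ and using $ue^{-u}\le1/e$, we also get $\sigma_i(Y_t)\le1$. Since $\min\{1,u^2\}\le2u^2/(1+u^2)$,

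$$\int_0^{1/g}\|Y_t\|_{\mathrm{HS}}^2\frac{dt}t\le\sum_i\int_0^{\sigma_i(K)/g}\frac{2u\,du}{1+u^2}=\mathcal N_K(g).$$

In eigenbases of $V$ and $H$ for the two ranges, each entry of $Y_t$ is the corresponding entry of $\Pi P$ times $tze^{-tz}$. Here $z\ge g$ is the difference of the two eigenvalues. The left side is therefore at least $\|\Pi P\|_{\mathrm{HS}}^2\int_0^1ue^{-2u}du$. This integral equals $(1-3e^{-2})/4>1/7$. ∎

**Lemma 4.7 (Singular values).** *Let $\eta$ have order $s$, and let $h=h_n\in[\kappa^{-1/2},1]$ be deterministic. Then $\mathcal N_K(h\Lambda)$ and $\mathcal N_{A_q}(h\varepsilon^{-2})$ are $O_P(\varepsilon^{-d}h^{-2d/(d+2s)})$.*

*Proof.* Let $R\ge1$. Average the squared finite differences of $\eta_{\varepsilon_k}$ over steps of length at most $\varepsilon_k/R$. Parseval's identity on $\Omega$ gives

$$\sum_{|\xi|>R/\varepsilon_k}|\hat\eta_{\varepsilon_k}(\xi)|^2\le C\varepsilon^{-d}R^{-2s}.$$

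Apply a smooth Fourier cutoff at frequency $R/\varepsilon_k$. This writes $\eta_{\varepsilon_k}$ as a trigonometric polynomial with at most $CR^d\varepsilon^{-d}$ terms, plus a remainder. The remainder has supremum at most $C\varepsilon^{-d}$ and squared $L^2(\Omega)$-norm at most $C\varepsilon^{-d}R^{-2s}$.

Thus $\varepsilon_k^2A_k$ is a matrix of rank at most $CR^d\varepsilon^{-d}$ plus a matrix whose expected squared Hilbert–Schmidt norm is at most $C\varepsilon^{-d}(R^{-2s}+\kappa^{-1})$. The term $\kappa^{-1}$ comes from the diagonal.

Put $R_*=h^{-2/(d+2s)}$, so that $R_*^{2s}\le\kappa$. By (4.4), there is $C_1$ such that for $1\le R\le R_*$,

$$\mathbb E\Big[\mathbf 1_{\mathcal A_n}\sum_{i>C_1R^d\varepsilon^{-d}}\sigma_i(K)^2\Big]\le C\Lambda^2\varepsilon^{-d}R^{-2s}.$$

Split the sum defining $\mathcal N_K(h\Lambda)$ at the indices $C_12^{jd}\varepsilon^{-d}$ with $1\le2^j\le R_*$, and take expectations on $\mathcal A_n$.

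- The initial block contributes at most $C\varepsilon^{-d}\log(1+C/h^2)$, since $\sigma_1(K)\le C\Lambda$.
- By concavity, block $j$ contributes at most $C2^{jd}\varepsilon^{-d}\log\big(1+C(R_*/2^j)^{d+2s}\big)$.
- The final block contributes at most $C\varepsilon^{-d}R_*^{-2s}/h^2$.

The total is at most $C\varepsilon^{-d}R_*^d$. The same argument applies to $A_q$. ∎

**Lemma 4.8 (Degree fluctuations).** *There are deterministic functions $\bar V_n$ and $\varsigma_n\ge c\Lambda/\sqrt\kappa$ on $\Omega$, both constant if $\rho\equiv1$, with the following property. For fixed $l$, conditionally on distinct $x_1,\dots,x_l$, the variables $(V(x_j)-\bar V_n(x_j))/\varsigma_n(x_j)$, $j\le l$, converge jointly in law to independent standard normals.*

*Proof.* Define $\bar D_k$ like $D_k$, with $\mu$ in place of $\mu_n$. Put $\bar V_n=\sum_k\lambda_k\bar D_k^{p_k}$ and

$$Z_x(y)=\sum_k\frac{2\lambda_kp_k\bar D_k(x)^{p_k-1}}{\sigma_\eta n\varepsilon_k^2}\,\eta_{\varepsilon_k}(x-y),\qquad\varsigma_n(x)^2=n\int Z_x^2\,d\mu.$$

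Since $\varepsilon_k^2(D_k-\bar D_k)(x_j)=O_P(\kappa^{-1/2})$, Taylor expansion gives

$$V(x_j)-\bar V_n(x_j)=\sum_{i>l}\Big(Z_{x_j}(x_i)-\int Z_{x_j}d\mu\Big)+O_P(\Lambda/\kappa).$$

We have $0\le Z_x\le C\Lambda/\kappa$, and $Z_x\ge c\Lambda/\kappa$ within distance $\varepsilon/2$ of $x$. This proves the bound on $\varsigma_n$, and shows that the normalized summands are $O(\kappa^{-1/2})$.

The function $Z_x$ vanishes at distances greater than $\varepsilon_1$ from $x$. So $(\int Z_xd\mu)^2=o(\int Z_x^2d\mu)$, and the $Z_{x_j}$ eventually have disjoint supports. The normalized covariance matrix thus tends to the identity, and Lindeberg's theorem applies. ∎

Write $\chi(x)=\mathbf 1\{r(x)\le T\}$. Given the set $\Omega_n$, each $x_j$ is uniformly distributed on it. We call this *exchangeability*.

**Proposition 4.9.** *Under (a) or (b), $\|(P-\chi(x_j))\delta_{x_j}\|^2=o_P(\Lambda)$ for each $j\le N$.*

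*Proof.* Passing to subsequences, we may assume that (a) holds, or that $T=o(\Lambda)$, or that $T_s=o(\Lambda)$. We always have

$$\frac1n\sum_x\|(P-\chi(x))\delta_x\|^2=\|P-\chi\|_{\mathrm{HS}}^2\le2T.$$

Exchangeability and Markov's inequality then settle the case $T=o(\Lambda)$.

In the other two cases there is a deterministic $g=g_n$ such that

$$\mathcal N_K(g)=o_P(\min\{\Lambda,n\}),\qquad\mathbb P\big(|V(x_1)-V(x_2)|\le2g\big)\to0.\tag{4.9}$$

To see this, let $\tau_n\to0$ slowly enough.

- Under (a), take $g=\tau_n\Lambda$. Lemma 4.1 gives $\mathcal N_K(g)\le C\varepsilon^{-d}/\tau_n^2$. The second property follows from (4.2), because $\rho(x_1)\ne\rho(x_2)$ almost surely.
- If $T_s=o(\Lambda)$, take $g=\tau_n\Lambda/\sqrt\kappa$. Lemma 4.7 gives $\mathcal N_K(g)=O_P(T_s/\tau_n^2)$, and $T_s=o(n)$. Given $x_1,x_2$, the event in (4.9) confines the asymptotically normal pair of Lemma 4.8 to a strip of width $O(\tau_n)$. Its probability therefore tends to zero.

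Let $k_*=\sup_t\#\{x:|V(x)-t|\le g\}$. Counting pairs and using (4.9) gives $k_*=o_P(n)$. Put $E=\beta_{n,T}$ and

$$\Omega_n^-=\{x:V(x)<E-g\},\qquad\Omega_n^+=\{x:V(x)>E+g\}.$$

Apply Lemma 4.6 to $\mathcal L_n,V,P$, and again to $-\mathcal L_n,-V,1-P$. This gives

$$\frac1n\sum_{x\in\Omega_n^+}\|P\delta_x\|^2+\frac1n\sum_{x\in\Omega_n^-}\|(1-P)\delta_x\|^2\le14\mathcal N_K(g)=o_P(\Lambda).\tag{4.10}$$

By (2.3), $r\le T+2\mathcal N_K(g)$ on $\Omega_n^-$ and $r\ge T-2\mathcal N_K(g)$ on $\Omega_n^+$. At most $4\mathcal N_K(g)+k_*$ vertices satisfy $|r(x)-T|\le2\mathcal N_K(g)$, and at most $k_*$ lie outside $\Omega_n^-\cup\Omega_n^+$. Every other vertex lies in $\Omega_n^-$ and has $\chi=1$, or lies in $\Omega_n^+$ and has $\chi=0$.

There are $o_P(n)$ exceptional vertices. So exchangeability, (4.10) and Markov's inequality finish the proof. ∎

**Lemma 4.10 (Stability).** *Let the $z_j$ have mutual distances at least $r_0>0$. Let $M=(G(z_i,z_j))_{ij}+\operatorname{diag}(\nu)$, and let $M'$ be symmetric with*

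$$|M'_{ij}-M_{ij}|\le\tau\sqrt{(1+\nu_i)(1+\nu_j)}.$$

*For small $\tau$ both matrices are positive definite. The corresponding solutions of the linear system in (2.2) satisfy*

$$|a'_j|\le C(1+\nu_j)^{-1/2},\qquad|a-a'|+|a_0-a_0'|\le C\tau.$$

*The constant and the required smallness of $\tau$ do not depend on $\nu$.*

*Proof.* Suppose that $\sum_{ij}a_ia_jG(z_i,z_j)=0$. Then the measure with masses $a_j$ at $z_j$ annihilates every $\psi_i$ with $i\ge2$. It is therefore a multiple of $\mu$, and so $a=0$. By compactness, $a^\top Ma\ge c|a|_\nu^2$ for all $a$, where $|a|_\nu^2=\sum_j(1+\nu_j)a_j^2$. For small $\tau$ the same holds for $M'$.

Let $w=\min_j\sqrt{1+\nu_j}$. From $a^\top Ma=a^\top y$ we get $|a|_\nu\le C/w$, and likewise $|a'|_\nu\le C/w$. Subtracting the two systems gives

$$M(a-a')+(a_0-a_0')\mathbf 1=(M'-M)a'.$$

Testing with $a-a'$ yields $|a-a'|_\nu\le C\tau/w$. The row with the smallest $\nu_j$ then gives $|a_0-a_0'|\le Cw|a-a'|_\nu+C\tau w|a'|_\nu\le C\tau$. ∎

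*Proof of Theorem 3.1.* We have $G_{n,T}(x,y)=\langle\phi_x,\phi_y\rangle$ with $\phi_x=(\mathcal L_n^\dagger)^{1/2}P\delta_x$. By (4.3),

$$\phi_x=(\mathcal L_n^\dagger)^{1/2}Pm_x+\frac{\mathcal L_n^{1/2}P\delta_x}{V(x)}.$$

We compare this with

$$\phi_x^0=(\mathcal L_n^\dagger)^{1/2}m_x+\chi(x)\frac{\mathcal L_n^{1/2}\delta_x}{V(x)}.$$

By (4.2) and Propositions 4.5 and 4.9, $\|\phi_{x_j}-\phi_{x_j}^0\|=o_P(1)$. Next,

$$\langle(\mathcal L_n^\dagger)^{1/2}m_x,\mathcal L_n^{1/2}\delta_y\rangle=m_x(y)-1,\qquad\langle\delta_x,\mathcal L_n\delta_y\rangle=V(y)\big(n\mathbf 1\{x=y\}-m_y(x)\big).$$

Since $\|m_x\|_\infty=o(\Lambda)$, Proposition 4.5 gives $\langle\phi_{x_i}^0,\phi_{x_j}^0\rangle=G(x_i,x_j)+\nu_j\mathbf 1\{i=j\}+o(1)$. Hence $M'=(G_{n,T}(x_i,x_j))_{ij}$ satisfies the hypothesis of Lemma 4.10 with $\tau=o_P(1)$. The separation of $x_1,\dots,x_N$ is almost surely positive and does not depend on $n$. So, with probability tending to one, (3.1) has the unique solution $u_n=a_0'+\sum_ja_j'G_{n,T}(\cdot,x_j)$.

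Finally, (4.3) gives

$$G_{n,T}(\cdot,x_j)=\mathcal L_n^\dagger Pm_{x_j}+\frac{P\delta_{x_j}-1}{V(x_j)}.$$

The first term is within $o(1)$ of $G(\cdot,x_j)$ in norm, by Proposition 4.5. By Proposition 4.9, the second has norm at most $\sqrt{\nu_j/V(x_j)}+o_P(1)$, which is $o_P(\sqrt{1+\nu_j})$. The bounds of Lemma 4.10 now give $\|u_n-U^\nu\|=o_P(1)$. ∎

*Proof of Corollary 3.2.* 1. If $\theta=0$, then $\mathbb P(r(x_j)\le T)\le T/n\to0$, so $\nu=0$ with probability tending to one. If $n\varepsilon^{2p}\to0$, then $\nu\to0$, and the solution (2.2) is continuous in $\nu$.

2. Here $\nu_j\ge cn\varepsilon^{2p}\to\infty$ for $j\notin I_n$. Suppose that $I_n=I\ne\emptyset$. Then $U^\nu-U_I$ vanishes at $x_j$ for $j\in I$, so it is orthogonal to $U_I$ in energy. Comparing $U^\nu$ with $U_I$ bounds the energy of $U^\nu-U_I$ by $\sum_{j\notin I}|U_I(x_j)-y_j|^2/\nu_j\to0$. The Sobolev embedding gives $U^\nu-U_I\to0$ uniformly. If $I_n=\emptyset$, comparison with $v=0$ shows that the oscillation of $U^\nu$ tends to zero.

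3. By (4.2) and the law of large numbers, $r(x_j)/n\to\mu(\rho\le\rho(x_j))$ almost surely. The limit is uniformly distributed on $[0,1]$, so it differs from $\theta$ almost surely.

4. Lemma 4.8 with $l=2$ and a second moment computation show that the empirical distribution function of the standardized degrees converges to the normal one, uniformly and in probability. Lemma 4.8 with $l=N$ then shows that the ratios $r(x_j)/n$ converge to independent uniform variables, independent of $x_1,\dots,x_N$. ∎

### 4.3 The truncated covariance

*Proof of Theorem 3.3.* Fix $x,y\in\Omega_n^*$. Put $E=\beta_{n,T}$, $\alpha=\alpha_n$ and $f(t)=\mathbf 1\{t<E\}/t$. Let $\varphi$ be the affine function that agrees with $f$ at $V(x)$ and $V(y)$. If these two values coincide, let $\varphi$ be the tangent. Then $|\varphi'|\le C/(\alpha\Lambda^2)$, and $|\varphi|\le C/(\alpha\Lambda)$ on the spectrum of $\mathcal L_n$. By (4.3) and Lemma 4.1,

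$$\langle\delta_x,\varphi(\mathcal L_n)\delta_y\rangle=\nu^*(x)\mathbf 1\{x=y\}-\varphi'V(y)m_y(x)=\nu^*(x)\mathbf 1\{x=y\}+O\big(\varepsilon^{2p-d}/\alpha\big).\tag{4.11}$$

Let $b_i=1/\beta_{n,i}$ for $2\le i\le T$, and $b_i=0$ otherwise. Let $\zeta_i=(1-\beta_{n,i}/V(x))(1-\beta_{n,i}/V(y))$. We claim that there are numbers $\tilde b_i$ with

$$b_i-\varphi(\beta_{n,i})=\tilde b_i\zeta_i,\qquad|\tilde b_i-b_i|\le\frac C{\alpha^2\Lambda}.\tag{4.12}$$

If $\beta_{n,i}\le\frac12\min V$, then $\zeta_i\ge1/4$ and $|1/\zeta_i-1|\le C\beta_{n,i}/\Lambda$. This proves (4.12) for such $i$.

Otherwise, take $\tilde b_i=V(x)V(y)f[\beta_{n,i},V(x),V(y)]$, where the bracket is the second divided difference. If $\beta_{n,i}=E$, give $f$ the value $b_i$ there, and regard this node as lying below $E$ exactly when $i\le T$. All three nodes are at least $c\Lambda$.

If the nodes lie on one side of $E$, the divided difference is $O(\Lambda^{-3})$. If they do not, any two nodes on opposite sides are at least $\alpha\Lambda$ apart. All first divided differences are then $O(1/(\alpha\Lambda^2))$, and the extreme nodes are at least $\alpha\Lambda$ apart. So the second divided difference is $O(1/(\alpha^2\Lambda^3))$. As $b_i\le C/\Lambda$, (4.12) follows.

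By (4.3), $\zeta_i\psi_{n,i}(x)\psi_{n,i}(y)=\langle m_x,\psi_{n,i}\rangle\langle m_y,\psi_{n,i}\rangle$. Multiply (4.12) by $\psi_{n,i}(x)\psi_{n,i}(y)$ and sum over $i$ to get

$$G_{n,T}(x,y)=\langle\delta_x,\varphi(\mathcal L_n)\delta_y\rangle+\langle m_x,\mathcal L_n^\dagger Pm_y\rangle+O\Big(\frac{\|m_x\|\|m_y\|}{\alpha^2\Lambda}\Big).$$

The error is $O(\varepsilon^{2p-d}/\alpha^2)=o(1)$. The first assertion now follows from (4.11) and Proposition 4.5. The second follows from the first, (2.2) and Lemma 4.10. ∎

### 4.4 Uniform data and the indicator kernel

The Fourier transform of the indicator kernel decays slowly. We use this to build narrow bumps inside the truncated space at every labeled vertex.

*Proof of Theorem 3.4.* Put $A=c_\eta^{-1}\varepsilon^2A_1$, $D=A1$ and $B=D-A$. Then $\mathcal L_n$ is a positive multiple of $B^p$. Also $Au(x)=\int k(x-y)u(y)\,d\mu_n(y)$, where $k$ is the uniform probability density on the ball of radius $\varepsilon$.

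*Step 1: parameters.* Define $L$, $h$ and $\tau$ by

$$L^2=\Lambda\min\Big\{T,\frac{T_{1/2}}{\log(en/T)}\Big\},\qquad L=\varepsilon^{-d}h^{-2d/(d+1)},\qquad\tau=\max\big\{(\kappa h^2)^{-1/2},(\Lambda/L)^{1/2}\big\}.$$

The hypothesis gives $\Lambda=o(L)$ and $L=o(T)$. In particular $h\to0$. Since $T_{1/2}/L=(\kappa h^2)^{d/(d+1)}$, we also have $\kappa h^2/\log(en/T)\to\infty$. Hence $\tau\to0$. Note that $\kappa^{-1/2}\le\tau h$. Lemma 4.7 gives $\mathcal N_A(h)=O_P(L)$.

*Step 2: approximate eigenvectors.* By the asymptotics of Bessel functions, there is $c_d>0$ such that, with $t=\varepsilon|\xi|$,

$$\hat k(\xi)=c_d\,t^{-(d+1)/2}\Big(\cos\big(2\pi t-\tfrac{(d+1)\pi}4\big)+O(1/t)\Big).$$

So at most $CL$ frequencies $\xi\in\mathbb Z^d$ have $\hat k(\xi)\ge h$. At least $cL$ of them have $\hat k(\xi)\in[h,Ch]$. Indeed, it suffices to count those for which $t$ is comparable to a small multiple of $h^{-2/(d+1)}$ and the cosine is at least $1/2$.

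By the pigeonhole principle there is $a\in[h,Ch]$ such that the symmetric set $S=\{\xi:a\le\hat k(\xi)\le a+\tau h\}$ satisfies $c\tau L\le|S|\le CL$. In particular $|S|\le n$. Define the real functions

$$f_j(x)=\frac1{|S|}\sum_{\xi\in S}e^{2\pi\mathrm i\xi\cdot(x-x_j)}.$$

We claim that, for $i,j\le N$,

$$\|f_j\|=O_P(|S|^{-1/2}),\quad\|(B-1+a)f_j\|=O_P(\tau h|S|^{-1/2}),\quad Af_j(x_i)=a\mathbf 1\{i=j\}+o_P(h).\tag{4.13}$$

The first bound holds because $|f_j|\le1$ and $\int_\Omega f_j^2=1/|S|$.

For the second, let $\bar Bf=f-k*f$. The function $(\bar B-1+a)f_j$ is bounded by $\tau h$ and has $L^2(\Omega)$-norm at most $\tau h|S|^{-1/2}$. Its norm in $L^2(\mu_n)$ is therefore $O_P(\tau h|S|^{-1/2})$. To compare $B$ with $\bar B$ at a vertex $x_l$, condition on $x_l$ and $x_j$ and compute the variance of the sum over the other points. This gives

$$\mathbb E\|(B-\bar B)f_j\|^2\le\frac Cn\iint k(x-y)^2|f_j(x)-f_j(y)|^2\,dx\,dy+\frac C{n\kappa}\le\frac C{\kappa|S|}.$$

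The term $C/(n\kappa)$ accounts for $l=j$ and for the summands at the conditioned points. As $\kappa^{-1/2}\le\tau h$, the second bound follows.

For the third, $Af_j(x_i)=k*f_j(x_i)+O_P(\kappa^{-1/2})$. We have $k*f_j(x_j)=a+O(\tau h)$. For $i\ne j$, the second moment of $k*f_j(x_i)$ is at most $Ch^2/|S|$, and $|S|\to\infty$. This proves (4.13).

*Step 3: spectral projection.* Let $\Pi$ be the spectral projection of $B$ onto $[1-\frac{3a}2,1-\frac a2]$. We must show that applying $\Pi$ preserves the point values in (4.13). Put $z=1+\mathrm ih$ and

$$Z=(B-z)^{-1}-(D-z)^{-1}=(B-z)^{-1}A(D-z)^{-1}.$$

The two expressions give $\sigma_i(Z)\le\min\{2/h,\sigma_i(A)/h^2\}$. Hence $h^2\|Z\|_{\mathrm{HS}}^2\le C\mathcal N_A(h)$. By exchangeability, $\|Z\delta_{x_i}\|=O_P(\sqrt L/h)$. Since $D(x_i)-1=O_P(\tau h)$, we obtain

$$\|(B-z)^{-1}A\delta_{x_i}\|=|D(x_i)-z|\,\|Z\delta_{x_i}\|=O_P(\sqrt L).\tag{4.14}$$

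Eigenvalues $\beta$ of $B$ outside the window of $\Pi$ satisfy $|\beta-z|\le5|\beta-1+a|$. By (4.13), (4.14) and $|S|\ge c\tau L$,

$$|A(1-\Pi)f_j(x_i)|\le5\|(B-z)^{-1}A\delta_{x_i}\|\,\|(B-1+a)f_j\|=O_P(h\sqrt\tau).$$

With probability tending to one, $|D(x_i)-1|\le a/4$. Eigenvalues inside the window then satisfy $|\beta-z|\le10|\beta-D(x_i)|$. Since $A\delta_x=(D(x)-B)\delta_x$, (4.14) gives $\|\Pi\delta_{x_i}\|=O_P(\sqrt L)$. Therefore

$$|(1-D(x_i))\,\Pi f_j(x_i)|\le|1-D(x_i)|\,\|\Pi\delta_{x_i}\|\,\|f_j\|=O_P(h\sqrt\tau).$$

Define $w_j=a^{-1}(1-B)\Pi f_j$. Since $1-B=A+(1-D)$, these estimates and (4.13) give

$$w_j(x_i)=\mathbf 1\{i=j\}+o_P(1),\qquad\|w_j\|\le\tfrac32\|f_j\|=O_P(|S|^{-1/2}).\tag{4.15}$$

*Step 4: conclusion.* By (2.3), the number of eigenvalues of $B$ in $[0,1-h/2]$ is at most

$$\#\{x:D(x)\le1-h/4\}+2\mathcal N_A(h/4).$$

By Chernoff's bound, the first term has mean at most $ne^{-c\kappa h^2}$. This is $o(T)$ by Step 1. The second term is $O_P(L)=o_P(T)$. With probability tending to one, the range of $\Pi$ therefore lies in the range of $P$.

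By (4.15), some combination of the $w_j$ with bounded coefficients is then admissible in (3.1). Its energy is $O_P(\Lambda/|S|)=O_P((\Lambda/L)^{1/2})=o_P(1)$. Lemma 4.2(1) gives uniqueness of the minimizer and $\|u_n-\langle u_n,1\rangle\|=o_P(1)$. ∎

## 5 Conclusion

With pointwise labels, spectral truncation decides whether HOHL learns. For densities without a plateau, every diverging $T=o(n)$ gives the intended continuum interpolant, even when most retained eigenvectors have no continuum counterpart. For larger $T$, the labels at risk can be found by sorting the degrees, without computing any eigenvector. For uniform data, the sampling fluctuations of the degrees and the smoothness of the kernel both affect the limit.

Our results concern the torus, integer powers, unnormalized Laplacians and a fixed number of labels. We proved sharpness of condition (b) only for one Laplacian with uniform data and the indicator kernel, and a logarithmic gap remains for intermediate $T$. Normalized Laplacians have a constant degree term, so their truncation requires a separate analysis.
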